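# Minimum Vehicle Routing with a Fixed Deadline $D$: Beating $\log D$ Takes Superlinearly Many Distance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of an $n$-point integral metric must be read in order to estimate the number of rooted paths of length at most $D$ needed to cover it. Nagarajan and Ravi gave an $O(\log D)$-approximation and an $(O(\log\frac1\epsilon),1+\epsilon)$ bicriteria approximation for this problem. We observe that both guarantees can be met with $n\cdot\mathrm{polylog}(n)$ distance queries when only the number of paths is wanted.

Our main result is that both are then optimal up to constant factors. For every $D\ge31$ and all sufficiently large $n$, a randomized algorithm with ratio $\frac15\lfloor\log_2(D+1)\rfloor$ must make $n^{1+\Omega(1/\log D)}$ queries. The analogous statement holds for the bicriteria problem with any fixed $\epsilon\le1/32$. No complexity assumption is used. The same instances show that $n^{1+o(1)}$ queries cannot estimate the width of a partial order, or the cost of an asymmetric TSP tour, within any constant factor.

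## 1 Introduction

A depot that must reach all its customers by a deadline first has to decide how many vehicles to provide. The answer is a single number, whereas the table of travel times has quadratic size. It is natural to ask how well this number can be determined from a small part of the table.

Li et al. [9] analyzed tour splitting for this routing problem. Nagarajan and Ravi [11] obtained an $O(\log D)$-approximation and an $(O(\log\frac1\epsilon),1+\epsilon)$ bicriteria approximation, both running in time nearly linear in the size of the table. They group the vertices by distance from the depot and cover each group separately by the method of Arkin et al. [1]. Friggstad and Swamy [8] improved the ratio to $O(\log D/\log\log D)$. Hence $\log D$ is not the limit for polynomial-time algorithms that see every distance. We show that it is the limit for algorithms that see nearly linearly many distances, as long as $\log D=O(\log n/\log\log n)$.

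The query complexity of several related problems has been studied. Czumaj and Sohler [5] estimate the weight of a metric minimum spanning tree within $1+\epsilon$, for fixed $\epsilon$, using $n\cdot\mathrm{polylog}(n)$ queries. This estimates the cost of a symmetric TSP tour within $2+\epsilon$. Superlinear lower bounds are known for estimating TSP cost within $1+\epsilon_0$ (Chen et al. [4]), Steiner tree cost within $2-\epsilon$ (Mahabadi et al. [10]), and matching size with small additive error (Azarmehr et al. [2]). All of these concern ratios below 2. Daskalakis et al. [6] study exact sorting and selection in partial orders. We know of no earlier superlinear lower bound for large approximation ratios, for either fleet size or width.

**Problem definition:** An instance consists of a set $V$ of $n$ vertices, a root $r\in V$, an integer deadline $D$, and nonnegative integer distances $d$ that are symmetric and obey the triangle inequality. We assume $d(r,v)\le D$ for all $v$. An *$r$-path* is a path starting at $r$. We write $OPT=OPT(D)$ for the least number of $r$-paths of length at most $D$ that cover $V$.

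An algorithm knows $n$, $r$ and $D$, and learns one distance per query. It may be adaptive and randomized, and its computation is unrestricted. It is an *$\alpha$-estimator* if, on every instance, its output $Z$ satisfies $OPT\le Z\le\alpha\cdot OPT$ with probability at least $2/3$. For an *$(\alpha,1+\epsilon)$-estimator*, the requirement is $OPT((1+\epsilon)D)\le Z\le\alpha\cdot OPT(D)$. An algorithm that constructs routes gives an estimator by counting them. We write $\lg$ for $\log_2$.

**Our results:** Section 2 gives an $O(\log D)$-estimator with $n\cdot\mathrm{polylog}(n)$ queries. It is a direct combination of [11] and [5]. The main result, proved in Sections 3 and 4, is that for $5\le H\le\lg(D+1)$ and $n\ge H^{CH}$, where $C$ is an absolute constant, every $\frac H5$-estimator makes more than $n^{1+1/(100H)}$ queries.

Section 5 draws the consequences. The best ratio attainable with $n\cdot\mathrm{polylog}(n)$ queries is $\Theta(\log D)$ whenever $\log D=O(\log n/\log\log n)$. For fixed small $\epsilon$ and large $n$, the best bicriteria ratio is $\Theta(\log\frac1\epsilon)$. We also obtain the bounds for width and asymmetric TSP. The hard instances can be solved exactly in polynomial time once all distances are known, so the obstacle is purely a lack of information.

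The proof builds on two known ideas. One is to hide a matching among many decoy edges and to compare the trees that an algorithm explores, as in [12,3,2]. The other is to conceal the number of distinct items by matching moments, due to Raskhodnikova et al. [13]. The additional difficulty here is transitivity: a single distance query can reveal a long path in the underlying graph. We therefore make that graph regular, and encode the answer in which of its nodes are occupied.

## 2 Estimating the Number of Vehicles on General Metrics

We use the following consequence of [5]. Given query access to a metric on $n'\le n$ points with minimum spanning tree weight $T$, one can compute $\hat T\in[T,2T]$ with $n'\cdot\mathrm{polylog}(n)$ queries and failure probability at most $1/(3n)$. The small failure probability comes from taking a median of independent runs.

1. Query all distances from $r$, and form the blocks $V_j=\{v\ne r:2^j\le D+1-d(r,v)<2^{j+1}\}$.
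2. On each nonempty block, let $d_j(u,v)=\min\{d(u,v),2^j\}+2^j/n$ for $u\ne v$. Compute an estimate $\hat T_j$ of the minimum spanning tree weight $T_j$ of $(V_j,d_j)$.
3. Output $Z=\sum_j(1+2\hat T_j/2^j)$, summing over the nonempty blocks.

**Theorem 1.** *This algorithm makes $n\cdot\mathrm{polylog}(n)$ queries. With probability at least $2/3$ it satisfies $OPT\le Z\le13B\cdot OPT$, where $B\le\lg(D+1)+1$ is the number of nonempty blocks.*

**Proof:** Suppose all the estimates succeed. Doubling a spanning tree gives a path through $V_j$ of $d_j$-length at most $2T_j$. Cut it into at most $1+2T_j/2^j$ pieces of $d_j$-length less than $2^j$. No piece contains a truncated edge, so each has $d$-length at most $2^j-1$. Joining a piece to $r$ gives an $r$-path of length at most $D$. Hence $OPT\le Z$.

Conversely, a feasible $r$-path shortcut to $V_j$ has length less than $2^{j+1}$. Connecting the shortcuts of an optimal solution gives
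$$T_j\le2^{j+1}OPT+2^j(OPT-1)+2^j=3\cdot2^j\,OPT.$$
So every term of $Z$ is at most $13\,OPT$. ■

## 3 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $C$ such that, for all integers $H\ge5$, $D\ge2^H-1$ and $n\ge H^{CH}$, every $\frac H5$-estimator for instances with $n$ vertices and deadline $D$ makes more than $n^{1+1/(100H)}$ queries in the worst case.*

In this section we construct two distributions on instances, YES and NO, whose optima differ by a factor of $H/5$. Section 4 shows that they are hard to tell apart. The parameters are
$$\delta=\tfrac1{100H},\quad b=2H+1,\quad t=100H+1,\quad K=200Hb,\quad g=Kt^2,\quad \ell=\lceil bg\ln(250Hbg)\rceil,$$
$$m=\Big\lfloor\frac{n-1}{5Hbg}\Big\rfloor,\qquad N=bm,\qquad\Delta=\lceil m^{5\delta}\rceil .$$
The notation $O^*(\cdot)$ hides factors bounded by a fixed polynomial in $H$. For large $C$ we have $m\ge H^{CH/2}$, and hence $m^\delta\ge H^{C/200}$. So any quantity that is $O^*(m^{-\delta})$ can be made smaller than any given constant by the choice of $C$.

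### 3.1 Metrics from Layered Graphs

Let $G$ be a directed multigraph with layers $1,\dots,H$, in which every arc goes from some layer $j$ to layer $j+1$. We call its vertices *nodes*. Two nodes are *comparable* if they are equal or one can be reached from the other. The *cone* of a node is the set of nodes comparable with it.

Place *clients* at nodes of $G$, possibly several at one node. Two clients are comparable if their nodes are. For a client $x$ in layer $j$, put $w(x)=2^{H-j}$, and define
$$d(r,x)=D+1-w(x),\qquad d(x,y)=\begin{cases}|w(x)-w(y)|&\text{if $x,y$ are comparable,}\\ \max\{w(x),w(y)\}&\text{otherwise.}\end{cases}$$

**Lemma 1.** *These distances obey the triangle inequality. A set of clients can be covered by one $r$-path of length at most $D$ if and only if its members are pairwise comparable.*

**Proof:** We always have $|w(x)-w(y)|\le d(x,y)\le2^{H-1}\le d(r,x)$. This settles the triangles containing $r$. It also gives $d(x,y)\le d(x,z)+d(z,y)$ when $x$ and $y$ are comparable.

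Let $x,y$ be incomparable with $w(x)\ge w(y)$. If $z$ is incomparable with $x$, or if $w(z)>w(x)$, then $d(x,z)\ge w(x)=d(x,y)$. Otherwise $d(x,z)=w(x)-w(z)$, and it suffices to show $d(z,y)\ge w(z)$. This is clear if $z$ and $y$ are incomparable. If they are comparable, then $w(z)<w(y)$, since otherwise $x$ would reach $y$ through $z$. So $d(z,y)=w(y)-w(z)\ge w(z)$.

An $r$-path that visits $x$ and later an incomparable $y$ has length at least $d(r,x)+d(x,y)\ge D+1$. An $r$-path that visits pairwise comparable clients in order of layer, ending at $x$, has length $D+1-w(x)\le D$. ■

### 3.2 Two Layered Graphs

We first define two base graphs. Each has $b$ nodes per layer, called *types* $1,\dots,b$. In the NO base graph, the number of arcs from type $s$ in layer $j$ to type $s'$ in layer $j+1$ is given by the following table.

| | $s'\le2j+1$ | $s'\ge2j+2$ |
|---|---|---|
| $s\le2j$ | $(b-2j)\Delta$ | $0$ |
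| $s>2j$ | $\Delta$ | $(2j+1)\Delta$ |

The YES base graph differs in two arcs for each $j<H$. One arc $2j\to1$ and one arc $b\to2j+2$ are replaced by the arcs $2j\to2j+2$ and $b\to1$. In both graphs, all out-degrees in layer $j$ and all in-degrees in layer $j+1$ equal $(2j+1)(b-2j)\Delta\le b^2\Delta$.

In layer $j$, the types $1$, $2j$ and $b$ are *heavy*, and the others are *light*.

The graph $G$ is a random lift of the base graph. Each base node is replaced by $m$ nodes of its type, and each base arc by an independent, uniformly random perfect matching. Each layer of $G$ has $N$ nodes. A node is heavy if its type is. We need two facts.

* **In the NO case, the $Hm$ nodes having type $2j$ in layer $j$, for $1\le j\le H$, are pairwise incomparable.** Indeed, by induction such a node reaches only types less than $2j'$ in each layer $j'>j$.
* **In the YES case, $3m$ directed paths cover all heavy nodes.** They are the lifts of three base paths $1\to1\to\cdots\to1$, $\;2\to4\to\cdots\to2H$ and $b\to b\to\cdots\to b$.

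### 3.3 Placing the Clients

We want the clients to occupy most heavy nodes and few light ones. At the same time, finding a few clients at a node should not reveal which kind it is. The next lemma uses the moment method of [13], with interpolation points like those in Špalek's dual polynomial for OR [14].

**Lemma 2.** *There are distributions $\nu_{\rm heavy}$ and $\nu_{\rm light}$ on subsets of $\{1,\dots,g\}$ with the following properties.*

1. *A set drawn from $\nu_{\rm heavy}$ is never empty.*
2. *A set drawn from $\nu_{\rm light}$ is nonempty with probability at most $4/K$.*
3. *For each $J$ with $|J|\le t$, the intersection of the random set with $J$ has the same law under both distributions.*

**Proof:** Let $X=\{0,1\}\cup\{Ki^2:1\le i\le t\}$, and for $x\in X$ put $\lambda(x)=\prod_{y\in X\setminus\{x\}}(x-y)^{-1}$. By Lagrange interpolation, $\sum_x\lambda(x)f(x)=0$ for every polynomial $f$ of degree at most $t$. So the positive and negative parts of $\lambda$ have equal mass. After normalization they are probability distributions with the same first $t$ moments.

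Call the one whose support contains $0$ light, and the other heavy. In either case, draw a size from the distribution and take a uniformly random subset of that size. Property 1 is immediate. Property 2 follows from
$$\sum_{i=1}^t\frac{|\lambda(Ki^2)|}{|\lambda(0)|}=\sum_{i=1}^t\frac{2\,(t!)^2}{(Ki^2-1)\,(t-i)!\,(t+i)!}\le\frac2{K-1}\sum_{i\ge1}\frac1{i^2}\le\frac4K,$$
because $\lambda(0)$ and $\lambda(1)$ have opposite signs. The probability of containing a given set of at most $t$ elements is the expectation of a polynomial of degree at most $t$ in the size. Inclusion–exclusion then gives property 3. ■

Give every node of $G$ the *slots* $1,\dots,g$. Independently for each node, draw its set of *live* slots from $\nu_{\rm heavy}$ or $\nu_{\rm light}$, according to its kind.

Each layer receives $5gN$ clients. Each client has $\ell$ ordered *tokens*. Each token independently chooses a uniform node of that layer and a uniform slot. The client is placed at the node of its first token that chose a live slot. If there is no such token, the client is *stray* and is placed at the node of its first token.

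Distances are as in Section 3.1. We add copies of $r$ to bring the number of vertices to exactly $n$.

**Lemma 3.** *A NO instance has $OPT\ge\frac45Hm$ with probability at least $0.96$. A YES instance has $OPT<4m$ with probability at least $0.96$.*

**Proof:** A heavy node has a live slot, so it is unoccupied with probability at most $(1-\frac1{gN})^{5gN}\le e^{-5}$. In the NO case, Markov's inequality shows that more than a fifth of the $Hm$ pairwise incomparable heavy nodes are unoccupied with probability at most $5e^{-5}<0.04$. Now apply Lemma 1.

In the YES case, use $3m$ paths for the heavy nodes, one for each light node with a live slot, and one for each stray client. The expected number of such light nodes is at most $HN\cdot4/K=m/50$. Given the live sets, each token independently chooses a live slot with probability at least $1/(bg)$. So the expected number of stray clients is at most $5HgN\,e^{-\ell/(bg)}\le m/50$. The two counts add up to $m$ or more with probability at most $0.04$. ■

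## 4 Distinguishing the Two Distributions

We first analyze a game on trees. We then show that a player of this game can simulate any algorithm that makes few distance queries.

### 4.1 A Game on Trees

Consider an infinite rooted tree whose nodes are assigned to layers and whose arcs go from layer $j$ to layer $j+1$. Every node has the same in-degree and out-degree as the base nodes of its layer. The words *parent* and *child* refer to the root of the tree, so a child may be an in-neighbor or an out-neighbor. The shape of the tree depends only on the layer of its root, and is the same for YES and NO. Cones are defined as before.

A *random covering* maps the tree to the base graph as follows. The root receives a uniform type. Proceeding outward, the arcs at each node are mapped to the arcs at its base node by a uniformly random direction-preserving bijection that extends the image of the parent arc. This gives every tree node a type.

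The game is played on an unlimited supply of such trees, for every root layer, with independent random coverings. The player knows the trees but not the types. In one move the player *inspects* any node, and learns which nodes of its cone are heavy.

**Lemma 4.** *For a player making at most $R$ inspections, the distributions of the output under YES and NO are within total variation distance $2b^3R/\Delta$.*

**Proof:** In layer $j$, call the types $1$ and $2j$ *out-equivalent*, and the types $2j$ and $b$ *in-equivalent*. Every type is also equivalent to itself in both senses. Equivalent types are both heavy or both light. The base graphs have the following property.

> $(\ast)$ If $s$ and $s'$ are out-equivalent, then the multiset of out-neighbors of $s$ in the NO base graph equals that of $s'$ in the YES base graph, up to out-equivalence. The same holds with "in" replacing "out" throughout.

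To check this, consider the arcs between layers $j$ and $j+1$. In the NO graph, the tails $1$ and $2j$ have the same out-neighbors, and the heads $2j+2$ and $b$ have the same in-neighbors. Seen from the tails, the YES modification only exchanges the heads $1$ and $2j+2$. Seen from the heads, it only exchanges the tails $2j$ and $b$.

*The coupling.* We couple the NO types $\sigma$ with the YES types $\tau$. Fix a node $x$ and a direction, in or out. The $\sigma$-types of the children of $x$ in this direction are a uniform arrangement of a multiset $L$. It consists of the base neighbors of $\sigma(x)$ in that direction, less one copy of the parent's type if the parent lies in that direction. Define $L'$ in the same way for $\tau$. Then $|L|=|L'|$.

Match $L$ with $L'$ by first pairing equal types as far as possible, then types that are equivalent for this direction as far as possible, and then the rest arbitrarily. Assign the matched pairs to the children in uniformly random order. At each root, put $\sigma=\tau$. Both marginals are then correct.

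The evolution of $\sigma$ does not depend on $\tau$. So we may draw all of $\sigma$ first, and then generate $\tau$ outward from the roots. Say that a node $y$ *agrees* if $\sigma(y)=\tau(y)$. Given $\sigma$ and the $\tau$-types of its ancestors, a child with $\sigma$-type $s$ agrees with probability $\min\{1,L'(s)/L(s)\}$, where $L(s)$ denotes multiplicity. From now on we condition on $\sigma$.

*Disagreement starts rarely.* Suppose $x$ agrees and a child has $\sigma$-type $s$. Then $L(s)\ge\Delta-1$ and $L'(s)\ge L(s)-2$. So the child disagrees with probability at most $4/\Delta$.

*Disagreement ends quickly.* Consider a step from parent to child between layers $j$ and $j+1$. Call it *open* if it follows an arc to a node of $\sigma$-type at most $2j+1$, or goes against an arc to a node of $\sigma$-type greater than $2j$. By the table, an open step has $L'(s)\ge\Delta-2$ and $L(s)\le b\Delta$, whatever the parent's $\tau$-type is. So the child agrees with probability at least $1/(2b)$.

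Because of the zero entry in the table, if a step is not open and the next step has the opposite direction, then that next step is open. A run of steps in one direction has length at most $H-1$. Thus any $H$ consecutive steps include an open one. Summing over the position of the last agreeing ancestor, every node $y$ satisfies
$$\Pr[y\text{ disagrees}\mid\sigma]\le\frac4\Delta\sum_{i\ge0}\Big(1-\frac1{2b}\Big)^{\lfloor i/H\rfloor}=\frac{8bH}\Delta .$$

*Inspections.* Suppose that $v$ and all its ancestors within distance $H$ agree. Let $z$ be in the cone of $v$, and let $x$ be the node of the $v$–$z$ path closest to the root. Then $x$ agrees, and so does its parent if it has one. The path from $x$ to $z$ leads away from the root and keeps one direction.

At the first step of this path, $(\ast)$ shows that $L$ and $L'$ are equal up to equivalence. Our matching then pairs only equivalent types, so the two types of the next node are equivalent. At each later step the parent lies in the opposite direction, nothing is removed from the multisets, and $(\ast)$ applies again. Hence $z$ is heavy under $\sigma$ exactly when it is heavy under $\tau$. So inspecting $v$ gives the same answer in both cases.

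Finally, fix the player's coins. The nodes inspected in the NO case are then determined by $\sigma$. The two plays coincide except with probability at most $R(H+1)\cdot8bH/\Delta\le2b^3R/\Delta$. ■

### 4.2 Simulating Distance Queries

**Lemma 5.** *For every algorithm making at most $n^{1+\delta}$ queries, there is a player making at most $m^{3\delta}$ inspections whose output distribution is within total variation distance $O^*(m^{-\delta})$ of the algorithm's, under both YES and NO. This holds even if the algorithm is told the layer of every client and which vertices are copies of $r$.*

**Proof:** Fix the algorithm's coins. Since the layers are known, a query only determines whether two distinct clients are comparable. Put
$$c=m^{1/16},\qquad k=\lceil m^{3/4}\rceil,\qquad S=\lceil m^{3/10}\rceil,\qquad Q=\ell^2n^{1+\delta}=O^*(m^{1+\delta}).$$
Both in $G$ and in the trees, a cone has at most $(b^2\Delta)^H\le(2b^2)^Hm^{1/20}\le c$ nodes in each layer, provided $C$ is large.

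A *test* of two tokens determines whether their nodes are comparable, and is *positive* if they are. To answer a query, we test all pairs of tokens of the two clients, one from each, skipping pairs already tested. There are at most $Q$ tests in total.

Every token is initially *hidden*. *Exposing* a token reveals its node and slot, and reads whether that slot is live. After each test we apply the following rules until none applies.

1. Both tokens of a positive test are exposed.
2. A token that has taken part in $k$ tests is exposed.
3. If one token of a client is exposed, so are the others.

This is enough to answer the query. If all its tests are negative, the clients are incomparable. Otherwise all their tokens are exposed, and their nodes are determined. We abort the run as soon as more than $S$ tokens are exposed.

Three kinds of step involve hidden tokens:

* (a) exposing a token $x$ by rule 2 or 3;
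* (b) testing an exposed token at node $u$ against a hidden token $y$;
* (c) testing two hidden tokens $x$ and $y$.

For a hidden token $y$, let $\Omega_y$ be the set of nodes in its layer that lie outside the cones of all exposed tokens it has already been tested against. We now change the process in three stages.

**Stage 1: Choosing nodes only on exposure.** In the *lazy process*, hidden tokens have no nodes, and the steps are carried out as follows.

* In (a), $x$ receives a uniform node of its layer.
* In (b), for each $v\in\Omega_y$ in the cone of $u$, with probability $1/N$ the test is positive and $y$ receives $v$.
* In (c), for each comparable pair $(u,v)$ in the two layers, with probability $1/N^2$ the test is positive and the tokens receive these nodes.

A test is negative with the remaining probability, which is at least $1-c/N\ge\frac12$. Slots are chosen uniformly on exposure.

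We compare this with the real process, for fixed $G$ and fixed live sets. Put $\eta=kc/N=O(m^{-3/16})$ and $\beta=Sc/N=O(m^{-3/5})$. We may assume both are at most $1/4$. Given a history of the real process, the nodes of the hidden tokens are independent and uniform, conditioned on the negative tests. We claim that for hidden tokens $x,y$ not yet tested against each other, and for $u\in\Omega_x$ and $v\in\Omega_y$,
$$\big|N\Pr[x\text{ at }u]-1\big|\le4\eta,\qquad\big|N^2\Pr[x\text{ at }u,\ y\text{ at }v]-1\big|\le4\eta.\tag{1}$$

Indeed, given the nodes of all other tokens, a hidden token is uniform on the nodes allowed by its at most $k$ tests. There are between $(1-\eta)N$ and $N$ such nodes. Moreover $x$ and $y$ are independent given the others. This proves the upper bounds, and shows that any hidden token is at any given node with probability at most $2/N$.

A node $u\in\Omega_x$ is disallowed for $x$ only if one of its at most $k$ hidden test partners lies in the cone of $u$. This has probability at most $2kc/N=2\eta$. The same holds for $v$ and $y$, and the lower bounds follow.

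For one step, let $p$ and $q$ be the real and lazy distributions of the outcome. Their Kullback–Leibler divergence is at most $\chi^2=\sum(p-q)^2/q$. Each $\Omega_x$ omits at most $\beta N$ nodes of its layer. So by (1), a step of kind (a) has $\chi^2\le16\eta^2+\beta$.

In a step of kind (b) or (c), the positive outcomes have $q$-mass at most $c/N$. Those not covered by (1) have $p=0$ and $q$-mass at most $2\beta c/N$. The negative outcome therefore has $|p-q|\le(4\eta+2\beta)c/N$, and it has $q\ge\frac12$. So $\chi^2=O((\eta^2+\beta)c/N)$.

By the chain rule, the divergence between the complete runs is
$$O\big((\eta^2+\beta)(S+Qc/N)\big)=O^*(m^{-3/40}).$$
By Pinsker's inequality, their total variation distance is $O^*(m^{-3/80})=O^*(m^{-\delta})$.

The expected number of exposed tokens in the lazy process is at most $\ell(2Q/k+2Qc/N)=O^*(m^{1/4+\delta})$. Hence the lazy process aborts with probability $O^*(m^{-\delta})$, and so does the real one.

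**Stage 2: Replacing $G$ by trees.** The *forest process* runs on the trees of Section 4.1. Each tree node has an independent live set, drawn according to whether it is heavy or light.

* In (a), $x$ is put at the root of a fresh tree.
* Step (b) is as in the lazy process, with cones and $\Omega_y$ taken in the forest.
* In (c), let $\gamma$ be the number of nodes in the layer of $y$ that lie in the cone of a root in the layer of $x$. With probability $\gamma/N$ the test is positive. Then $x$ is put at the root of a fresh tree, and $y$ at a uniform one of these $\gamma$ nodes.

Independently of this run, draw $G$ and send each root to a uniform node of its layer and type. The coverings then lift uniquely to a map $\pi$ from the forest to $G$. This map preserves types and sends cones onto cones.

Let $E$ be the union of the cones of all exposed tokens. It is a union of subtrees containing their roots, and $|E|\le(S+2)Hc=O^*(m^{0.37})$.

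While $\pi$ is injective on $E$, a node of $E$ lies in the cone of an exposed token exactly when the same holds for their images. Distinct nodes have independent live sets in both processes, and the image of a fresh root is uniform in its layer. So at each step, the probability of obtaining a given image outcome while preserving injectivity is at most the probability of that outcome in the lazy process on $G$. In (c), for example, it is at most $\frac\gamma N\cdot\frac1N\cdot\frac1\gamma=\frac1{N^2}$. Multiplying over the steps, we see that the two output distributions differ by at most the probability that $\pi$ is not injective on $E$.

To bound this probability, fix the forest run and the coverings, and reveal $\pi$ on $E$ outward from the roots. Until two images coincide, each new image is either that of a root or is given by an entry of a random matching that has not yet been revealed. It is therefore uniform among at least $m-|E|$ nodes. The probability of any coincidence is at most $|E|^2/(m-|E|)=O^*(m^{-1/4})$.

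**Stage 3: The player.** The player knows the trees, and can carry out the whole forest process except for reading whether slots are live. Just before each step of kind (b), the player inspects the node $u$ with probability $m^\delta/N$. When a new slot at a node $z$ must be read, the player acts as follows.

* If $z$ lies in an inspected cone, it is known to be heavy or light. The status of the slot is drawn from the correct distribution, conditioned on the earlier readings at $z$.
* Otherwise, if fewer than $t$ slots have been read at $z$, the conditional distribution is the same for heavy and light nodes by Lemma 2. The status is drawn from it.
* Otherwise the player gives up.

The player also gives up rather than make more than $m^{3\delta}$ inspections. Until the player gives up, the simulation is exact.

The expected number of inspections is at most $Qm^\delta/N=O^*(m^{2\delta})$. So the limit on inspections causes failure with probability $O^*(m^{-\delta})$.

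Now follow a node $z$ from the moment it enters $E$. Steps (a) and (c) put at most two tokens on $z$, when its tree is first used. To give up at $z$, at least $t-1$ tokens must therefore arrive through steps of kind (b) before $z$ lies in an inspected cone. In any such step with $z$ in the cone of $u$, an inspection occurs with probability $m^\delta/N$, while a token arrives at $z$ with probability at most $1/N$. So $t-1$ arrivals precede the first inspection with probability at most $m^{-\delta(t-1)}=1/m$. A union bound over the nodes of $E$, in their order of entry, gives $O^*(m^{-0.63})$.

Adding the errors of the three stages proves the lemma. ■

**Proof of Theorem 2:** Suppose an $\frac H5$-estimator makes at most $n^{1+\delta}$ queries. By Lemma 3, the event $Z<\frac45Hm$ has probability at least $0.96\cdot\frac23=0.64$ under YES, and at most $0.36$ under NO. By Lemmas 4 and 5, these probabilities differ by at most
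$$O^*(m^{-\delta})+2b^3m^{3\delta}/\Delta=O^*(m^{-\delta}).$$
This is a contradiction when $C$ is large enough. ■

We note that zero distances are not essential. Take $D=2^H-1$ and $M=\lceil n/m\rceil+1$. Replace each distance $d$ between distinct vertices by $Md+1$, and the deadline by $M(D+1)-1$. Infeasible paths remain infeasible, and any $M-1$ non-root vertices of a feasible path can still be covered together. So $OPT$ grows by at most $m$, and the gap is at least $4H/25$. The logarithm of the new deadline is $H+O(\log H)$.

## 5 Tight Ratios and Related Problems

**Corollary 3.** *For each fixed $A$, an estimator making at most $n(\lg n)^A$ queries has ratio $\Omega(\min\{\log D,\log n/\log\log n\})$, where the constant depends on $A$. Thus for $D\ge2$ and $\log D=O(\log n/\log\log n)$, the best ratio attainable with $n\cdot\mathrm{polylog}(n)$ queries is $\Theta(\log D)$.*

**Proof:** Let $H=\lfloor\min\{\lg(D+1),\ \kappa\lg n/\lg\lg n\}\rfloor$, where $\kappa>0$ is a small constant depending on $A$ and $C$. If $H<5$ there is nothing to prove. Otherwise $H^{CH}\le n$ and $n^{1/(100H)}\ge(\lg n)^A$, so Theorem 2 applies. The upper bound is Theorem 1. ■

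**Corollary 4.** *Let $0<\epsilon\le1/32$ and $H=\lfloor\lg\frac1\epsilon\rfloor$. There is an $(O(\log\frac1\epsilon),1+\epsilon)$-estimator making $n\cdot\mathrm{polylog}(n)$ queries. For $n\ge H^{CH}$, every $(\frac H5,1+\epsilon)$-estimator makes more than $n^{1+1/(100H)}$ queries.*

**Proof:** Run the algorithm of Section 2 with deadline $D'=\lfloor(1+\epsilon)D\rfloor$. Every value $D'+1-d(r,v)$ lies in $(\epsilon D,3D]$, so only $O(\log\frac1\epsilon)$ blocks are nonempty.

For the lower bound, take $D=2^H-1$. Then $(1+\epsilon)D<D+1$. Since distances are integers, $OPT((1+\epsilon)D)=OPT(D)$, and Theorem 2 applies. ■

**Corollary 5.** *Let $\alpha\ge1$, $H=\lceil5\alpha\rceil$ and $n\ge H^{CH}$. Estimating either of the following within a factor $\alpha$, with probability at least $2/3$, takes more than $n^{1+1/(100H)}$ queries:*

1. *the width of an $n$-element partial order, given by pairwise comparisons;*
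2. *the cost of an optimal asymmetric TSP tour on $n$ points, with nonnegative costs obeying the triangle inequality.*

**Proof:** Order the vertices of our instances by reachability in $G$. Put $r$ and its copies below all clients, and order vertices at the same location by index. Given the layers, one distance query answers a comparison. By Lemma 1 and Dilworth's theorem [7], the width of this order is $OPT$.

Next give the arc $(x,y)$ cost $0$ if $x<y$, and cost $1$ otherwise. Transitivity gives the triangle inequality. Deleting the unit-cost arcs of a tour leaves a partition into that many chains. Conversely, concatenating the chains of a partition gives a tour of cost at most their number. So the optimal tour also costs $OPT$. Both claims now follow from the proof of Theorem 2, which allows the layers to be known. ■

A largest antichain is a feasible dual solution for the set-cover relaxation of [11]. That relaxation therefore has value exactly $OPT$ on our instances, and Theorem 2 applies to estimating its value as well.

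We do not know whether the order $1/H$ of the excess exponent in Theorem 2 is best possible. In particular, we leave open whether $n^{1+\delta}$ queries suffice for a ratio $o(\log D)$ for every fixed $\delta>0$.
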